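\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks[1]

\title{Quantum Mechanisms for Hypothesis Testing under Maximal Leakage: Bounded Gain for Simple Alternatives, Unbounded Gain for Composite Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy-utility trade-off for hypothesis testing on finite alphabets is studied when each respondent may release a quantum state in place of a randomized symbol. Privacy is measured by maximal leakage over all measurements, and utility by the type-II error exponent. For two simple hypotheses of full support, memoryless quantum mechanisms can beat the best classical memoryless mechanism of the same leakage, but never by more than a factor of $22/3$. For composite alternatives there is no such bound. For every large integer $K$, a test of one distribution against finitely many is constructed in which a quantum mechanism leaking $l\le\log 2$ nats attains exponent $(e^l-1)K/300$. In the same test, every classical local protocol leaking $l$ nats per respondent, interactive or not, has exponent at most $l+2e^{-K}$. The proof rests on an approximate reverse hypercontractive inequality for nested random subspaces.
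\end{abstract}

\section{Introduction}
A respondent who does not trust a data collector can randomize her entry before releasing it. Maximal leakage (ML) \cite{IWK} gives her an operational guarantee: a leakage of $l$ nats multiplies by at most $e^l$ the probability of guessing any function of the entry. Liao \textit{et al.} \cite{LSCT} asked how large an error exponent a hypothesis test can retain under this guarantee. They found the privacy-utility trade-off (PUT) for binary inputs and outputs, and approximations for larger alphabets. Their mechanisms have zero entries, so that some outputs rule out some inputs. Optimal ML mechanisms for certain linear costs were later found in \cite{WWS,SCOS}.

The guarantee concerns only what an adversary can guess, and it keeps its meaning when the released object is a quantum state \cite{Farokhi}. One may therefore ask whether the classical PUT is the true price of this guarantee. Under local differential privacy, quantum states do not help for binary data \cite{YH}, but they strictly improve the exponents of some tests on larger alphabets \cite{NPLB}. A single $d$-level quantum message under a fixed measurement can be simulated by $d$ classical symbols and shared randomness \cite{FW}, but this does not cover joint measurements of many messages. The exponential separations in communication complexity \cite{Raz,KR} use messages whose ML grows with the input size. Closest in spirit to this work is the unbounded gap in information cost for the exclusion game \cite{PJO}. That game is won by blind guessing with probability exponentially close to one, and it does not yield a gap in error exponents.

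We show that the answer depends on whether the alternative hypothesis is simple. If it is, the classical PUT can be beaten, but it is correct to within a universal factor (Theorems \ref{thm:bound} and \ref{thm:strict}). If it is composite, the gap can be arbitrarily large at every fixed positive leakage (Theorem \ref{thm:gap}). In our example, one bit of quantum leakage preserves a constant fraction of an arbitrarily large non-private exponent. Classical respondents must leak about one nat for each nat of exponent, however they interact. The gap survives when the classical constraint is relaxed from ML to mutual information.

\textbf{Notation:} Distributions are bold lower case row vectors, and classical mechanisms are bold capital matrices. Logarithms are natural and $D$ denotes relative entropy; for density matrices, $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. For Hermitian $A$ and $B$, $A_+$ is the positive part of $A$, and $A\le B$ means that $B-A$ is positive semidefinite. The orthogonal projection onto a subspace $S$ is $\Pi_S$, and $\mu(f)$ is the integral of $f$ against $\mu$.

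\section{Problem Formulation}
Each of $n$ respondents holds one entry of a dataset $X^n$. The entries are i.i.d.\ on a finite alphabet $\mathcal X$. Their distribution is $\bp$ under $H_1$ and one of $\bq_1,\ldots,\bq_m$ under $H_2$, and all these distributions have full support. The alternative is \emph{simple} if $m=1$ and \emph{composite} otherwise. Let $\beta_1^{(n)}$ be the type-I error and $\beta_2^{(n)}$ the largest type-II error over the $m$ alternatives. A sequence of tests \emph{attains exponent} $E$ if $\beta_1^{(n)}\to0$ and $\liminf_n-\frac1n\log\beta_2^{(n)}\ge E$.

A \emph{classical mechanism} is a row-stochastic matrix $\bW$, applied independently to each entry. Unlike \cite{LSCT}, we allow any finite number of outputs. Its ML is \cite{IWK}
\begin{equation}
L(\bW)=\log\sum_y\max_xW_{xy}.
\end{equation}
A \emph{quantum mechanism} is a family $\brho=(\rho_x)_{x\in\mathcal X}$ of density matrices of any finite dimension. Respondent $i$ releases $\rho_{X_i}$, and the analyst may measure the $n$ systems jointly. We write $\rho_\bp=\sum_xp_x\rho_x$. A measurement $\{M_y\}$ turns $\brho$ into the classical mechanism $W_{xy}=\Tr\rho_xM_y$. Following \cite{Farokhi}, $L(\brho)$ is the supremum of $L(\bW)$ over all measurements. Classical mechanisms are the special case of diagonal states.

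\begin{lemma}\label{lem:basic}
The leakage of a quantum mechanism has the following properties.
\begin{itemize}
\item[1.] If $\rho_x\le\sigma$ for all $x$, then $L(\brho)\le\log\Tr\sigma$.
\item[2.] For any fixed values of the other entries, a joint measurement of all $n$ systems leaks at most $L(\brho)$ about $X_i$.
\item[3.] If $L(\brho)\le\log2$ and $\gamma\in[0,1]$, then the \emph{$\gamma$-erased} mechanism $\gamma\rho_x\oplus(1-\gamma)$ leaks at most $\log(1+\gamma)$. Its output relative entropies are $\gamma$ times those of $\brho$.
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{app:basic}. Property 2 says that the analyst's joint measurement does not weaken any respondent's guarantee.

We also allow classical respondents to interact. A \emph{local protocol} produces a transcript $Y$ in a finite set, with
\begin{equation}\label{eq:local}
\Pr\{Y=y\mid x^n\}=\prod_{i=1}^nw_i(y,x_i),\qquad w_i\ge0.
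\end{equation}
This covers public discussions in which respondents speak repeatedly and in an adaptive order. The protocol \emph{leaks at most $l$} if $\sum_y\max_{x_i}\Pr\{Y=y\mid x^n\}\le e^l$ for every $i$ and all values of the other entries.

\subsection{Privacy-Utility Trade-offs}
Let $E_{\rm C}(l)$, $E_{\rm I}(l)$ and $E_{\rm Q}(l)$ be the suprema of the exponents attainable with leakage at most $l$ by classical mechanisms, local protocols and quantum mechanisms, respectively. Clearly $E_{\rm C}\le E_{\rm I}$ and $E_{\rm C}\le E_{\rm Q}$. For a simple alternative $\bq$, the classical and quantum Stein lemmas \cite{CT,HP,ON} give
\begin{align}
E_{\rm C}(l)&=\sup_{L(\bW)\le l}D(\bp\bW\|\bq\bW),\label{eq:EC}\\
E_{\rm Q}(l)&=\sup_{L(\brho)\le l}D(\rho_\bp\|\rho_\bq).\label{eq:EQ}
\end{align}
Thus \eqref{eq:EC} is the PUT of \cite{LSCT} with an unrestricted output alphabet.

\section{Trade-off for Simple Alternatives}
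The first result limits the quantum gain uniformly in the alphabet, the dimension and the leakage.
\begin{theorem}\label{thm:bound}
For all full-support $\bp,\bq$ on a finite alphabet and all $l\ge0$,
\begin{equation}
E_{\rm Q}(l)\le\tfrac{22}{3}\,E_{\rm C}(l).
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:bound}. It is not enough to measure the released state, because the ratio of the relative entropy to its best measured value is unbounded even for qubits. We write $D(\rho_\bp\|\rho_\bq)$ as an integral over likelihood-ratio thresholds \cite{Frenkel,HT} and treat two ranges separately.
\begin{itemize}
\item[(i)] A single measurement recovers half of the contribution of the thresholds above $2$.
\item[(ii)] The remaining thresholds are controlled by a quadratic form of the measurement introduced in \cite{BT}. The respondent simulates this measurement, and she suppresses any outcome that would overstate the evidence carried by her own symbol.
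\end{itemize}

\begin{corollary}\label{cor:m}
With $m$ alternatives, $E_{\rm Q}(l)\le\frac{22}{3}\,m\,E_{\rm C}(l)$.
\end{corollary}
This follows by time sharing; see Appendix \ref{app:bound}. The constant in Theorem \ref{thm:bound} cannot be replaced by $1$.

\begin{theorem}\label{thm:strict}
There are full-support $\bp,\bq$ on a finite alphabet such that $E_{\rm Q}(l)>E_{\rm C}(l)$ for every $l\in(0,\log2]$. At $l=\log2$, one qubit per respondent suffices.
\end{theorem}
The proof is in Appendix \ref{app:strict}. It replaces the jump of a one-bit quantizer by a rapid rotation of a qubit. The gain in this example is numerically very small.

\section{Trade-off for Composite Alternatives}
We now show that the factor $m$ in Corollary \ref{cor:m} cannot be replaced by any function of the leakage.
\begin{theorem}\label{thm:gap}
For every sufficiently large integer $K$, there are full-support distributions $\bp,\bq_1,\ldots,\bq_m$ on a finite alphabet with the following properties.
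\begin{itemize}
\item[1.] Without a privacy constraint, the exponent is at most $K/2$.
\item[2.] For every $l>0$, states of dimension $100K^6+1$ give
\begin{equation}
E_{\rm Q}(l)\ge\min\{e^l-1,1\}\,\frac{K}{300}.
\end{equation}
\item[3.] For every $l\ge0$,
\begin{equation}
E_{\rm C}(l)\le E_{\rm I}(l)\le l+2e^{-K}.
\end{equation}
\item[4.] Local protocols subject only to $I(X_i;Y)\le l$ under $H_1$, for every $i$, attain exponent at most $2l+4$.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:gap}. We describe the construction and the two lemmas on which it relies.

\subsection{The Hypotheses and the Quantum Mechanism}\label{sec:construction}
Set $k=K^6$, $N=50k$ and $\epsilon=e^{-K/2}$. Let $g_1,\ldots,g_N$ be independent standard Gaussian vectors in $\mathbb R^{2N}$, and let
\[
V=\spn(g_1,\ldots,g_k),\qquad S=\spn(g_1,\ldots,g_N).
\]
The law $\mu$ of $S$ is uniform on the set $\mathcal G$ of $N$-dimensional subspaces. For fixed $V$, let $\mu_V$ be the law of $V+\spn(g_{k+1},\ldots,g_N)$.

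Informally, each entry is a subspace $S$. It is uniform under $H_1$, while under $H_2$ it contains a fixed unknown $V$ with probability $1-\epsilon$. The respondent releases $(I-\Pi_S)/N$, the maximally mixed state on $S^\perp$. This leaks one bit, and the state has no weight on $V$ when $V\subset S$.

To make the alphabet finite, give $\mathcal G$ the metric $\|\Pi_S-\Pi_{S'}\|$ (operator norm). Let $\{\mathcal C_x\}_{x\in\mathcal X}$ be the Voronoi partition of a maximal $\epsilon/4$-separated set, with ties broken in a fixed order. The cells have positive measure and diameter at most $\epsilon/2$. Define
\begin{align}
p_x&=\mu(\mathcal C_x),\qquad q_{V,x}=(1-\epsilon)\mu_V(\mathcal C_x)+\epsilon p_x,\label{eq:pq}\\
\rho_x&=\E\big[(I-\Pi_S)/N\mid S\in\mathcal C_x\big].\label{eq:rho}
\end{align}
The vectors $(\log q_{V,x})_x$ lie in a bounded set, so they meet finitely many cubes of a grid of side $e^{-K}$. For the $j$th such cube, choose one $V_j$ whose vector lies in it and put $\bq_j=\bq_{V_j}$. Let $\pi_j$ be the probability that the vector of the random $V$ lies in that cube.

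\subsection{The Classical Converse}
If $S$ and $V$ were spanned by coordinate vectors, the same mechanism would be classical: release a random coordinate outside $S$. Each output would then rule out a constant fraction of the subspaces $V$, by means of zero entries as in \cite{LSCT}. The next lemma shows that nothing similar is possible when all subspaces occur.

\begin{lemma}\label{lem:rh}
For all sufficiently large $K$ and every Borel function $f:\mathcal G\to[e^{-K},1]$,
\begin{equation}
\E_V\bigg[\frac1{\mu_V(f)}\bigg]\le\frac{\exp(e^{-K})}{\mu(f)^2}.
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app:rh}. The lemma is an analogue of Borell's reverse hypercontractivity \cite{Borell}, although here $\mu_V$ is singular with respect to $\mu$. We reveal $g_1,\ldots,g_k$ one at a time and follow the conditional mean of $f$; related martingale arguments for random restrictions appear in \cite{EWW}. Rotating the unrevealed vectors among themselves shows that a single vector almost never halves this mean. That step combines spectral decay with hypercontractivity, following the method of \cite{KR}.

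\begin{lemma}\label{lem:single}
For a classical mechanism $\bW$, let
\[
\Lambda(\bW)=\sum_y(\bp\bW)_y\log\frac{\max_xW_{xy}}{(\bp\bW)_y}.
\]
Then $\Lambda(\bW)\le L(\bW)$. For the hypotheses above and all sufficiently large $K$,
\begin{equation}\label{eq:single}
\sum_j\pi_jD(\bp\bW\|\bq_j\bW)\le\Lambda(\bW)+2e^{-K}.
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app:single}. The weights $\pi_j$ do not depend on $\bW$, which is why the bound extends to interactive protocols.

\begin{remark}
A measurement whose elements are tensor products produces an outcome of the form \eqref{eq:local}. By Lemma \ref{lem:basic}, an analyst who measures the released systems separately, even adaptively, is therefore subject to part 3 of Theorem \ref{thm:gap}. The gain requires a joint measurement. The respondents need no entanglement, shared randomness or interaction.
\end{remark}

\section{Concluding Remarks}
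For a simple alternative, the classical PUT gives the price of an ML guarantee to within a universal factor, even if memoryless quantum mechanisms are allowed. For a composite alternative it can overstate that price by an arbitrary factor. Thus a classical converse under ML need not be a consequence of the limit on guessing alone. Two quantitative questions remain open. The best constant in Theorem \ref{thm:bound} is only known to lie in $(1,22/3]$. The alphabet and the number of alternatives in Theorem \ref{thm:gap} are very large, and we do not know how fast the gain can grow with $m$.

\appendix
\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}
\begin{proof}
For any measurement, $\sum_y\max_x\Tr\rho_xM_y\le\sum_y\Tr\sigma M_y=\Tr\sigma$, which is property 1. Appending fixed states to system $i$ and measuring jointly is a measurement of system $i$, which gives property 2. A measurement of the erased mechanism yields $\gamma W_{xy}+(1-\gamma)w_y$, where $L(\bW)\le\log2$ and $(w_y)$ is a distribution. Its column maxima sum to at most $1+\gamma$. The claim on relative entropies follows from the block structure.
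\end{proof}

\subsection{Proofs of Theorem \ref{thm:bound} and Corollary \ref{cor:m}}\label{app:bound}
\begin{proof}[Proof of Theorem \ref{thm:bound}]
Let $L(\brho)\le l$. After restricting to the span of the supports of the $\rho_x$, both $\rho_\bp$ and $\rho_\bq$ are positive definite. Define
\[
e(t)=\begin{cases}\Tr(t\rho_\bq-\rho_\bp)_+,&0<t\le1,\\ \Tr(\rho_\bp-t\rho_\bq)_+,&t\ge1.\end{cases}
\]
Frenkel's formula \cite{Frenkel} (see also \cite{HT}), valid for any two positive definite density matrices, states that
\begin{equation}\label{eq:frenkel}
D(\rho_\bp\|\rho_\bq)=\int_0^\infty e(t)\,\frac{dt}{t}.
\end{equation}

\emph{Step 1: thresholds above $2$.} For $t\ge1$, let $P_t$ project onto the support of $(\rho_\bp-2t\rho_\bq)_+$. It vanishes for large $t$. Put
\[
F=\int_1^\infty P_t\,dt,\qquad A_u=\frac1u\int_1^uP_t\,dt\quad(u\ge1).
\]
Then $0\le A_u\le I$ and $A_u\le F/u$. Since $z/(1+z)$ is operator monotone,
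\[
A_u\le2A_u(I+A_u)^{-1}\le2F(F+uI)^{-1}.
\]
Integrating against $du/u$ over $[1,\infty)$ gives
\[
\int_1^\infty P_t\,\frac{dt}{t}\le2\log(I+F).
\]
Consequently,
\begin{align*}
\int_2^\infty e(t)\frac{dt}{t}&=\int_1^\infty\Tr P_t(\rho_\bp-2t\rho_\bq)\frac{dt}{t}\\
&\le2\big[\Tr\rho_\bp\log(I+F)-\Tr\rho_\bq F\big].
\end{align*}
As in \cite{BFT}, the bracket is bounded by a measured relative entropy. Indeed, measure in an eigenbasis of $F$, with eigenvalues $f_y$, and let $a_y$ and $b_y$ be the outcome probabilities under $\rho_\bp$ and $\rho_\bq$. Summing the inequality
\[
a_y\log(1+f_y)-b_yf_y\le a_y\log(a_y/b_y)-a_y+b_y
\]
over $y$ proves the claim. The measured mechanism leaks at most $l$, so
\begin{equation}\label{eq:tail}
\int_2^\infty e(t)\frac{dt}{t}\le2E_{\rm C}(l).
\end{equation}

\emph{Step 2: thresholds below $2$.} Let $\br=(\bp+2\bq)/3$, $\omega=\rho_\br$ and $\Delta=\rho_\bp-\rho_\bq$. On Hermitian matrices, define the inner product
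\[
\langle A,B\rangle=\int_0^\infty\Tr\big[A(\omega+uI)^{-1}B(\omega+uI)^{-1}\big]du.
\]
It satisfies $\langle\omega,B\rangle=\Tr B$. The formula for the derivative of the matrix logarithm gives $D(\omega+\eta\Delta\|\omega)=\frac{\eta^2}{2}\langle\Delta,\Delta\rangle+o(\eta^2)$.

Let $g(u)=\Tr(\Delta-u\omega)_+$ for $u\ge0$ and $g(u)=\Tr(u\omega-\Delta)_+$ for $u\le0$. Since $-\frac32\omega\le\Delta\le3\omega$, the function $g$ vanishes outside $[-\frac32,3]$. Applying \eqref{eq:frenkel} to the pair $(\omega+\eta\Delta,\omega)$, with $t=1+\eta u$, gives
\[
D(\omega+\eta\Delta\|\omega)=\eta^2\int\frac{g(u)}{1+\eta u}\,du.
\]
Letting $\eta\downarrow0$ shows that $\frac12\langle\Delta,\Delta\rangle=\int g(u)\,du$. Now substitute $u=3(t-1)/(t+2)$, for which $\Delta-u\omega=\frac3{t+2}(\rho_\bp-t\rho_\bq)$. We obtain
\[
\tfrac12\langle\Delta,\Delta\rangle=\int_0^\infty w(t)\,\frac{e(t)}{t}\,dt,\qquad w(t)=\frac{27t}{(t+2)^3}.
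\]
On $[1,2]$ we have $w\ge27/32>3/4$. On $(0,1]$, both $w$ and $e(t)/t=\Tr(\rho_\bq-\rho_\bp/t)_+$ are nondecreasing, and $\int_0^1w=3/4$. Chebyshev's integral inequality on this interval therefore gives
\begin{equation}\label{eq:bulk}
\int_0^2e(t)\frac{dt}{t}\le\tfrac43\cdot\tfrac12\langle\Delta,\Delta\rangle.
\end{equation}

\emph{Step 3: a classical mechanism for the quadratic form.} The operators
\[
M_y=r_y\int_0^\infty(\omega+uI)^{-1}\rho_y(\omega+uI)^{-1}du,\qquad y\in\mathcal X,
\]
are positive semidefinite and sum to $I$. Hence $T_{xy}=\Tr\rho_xM_y=r_y\langle\rho_x,\rho_y\rangle$ defines a mechanism with $L(\mathbf T)\le l$ and $\br\mathbf T=\br$. The matrix
\[
C_{xy}=r_x(T_{xy}-r_y)=r_xr_y\langle\rho_x-\omega,\rho_y-\omega\rangle
\]
is symmetric and positive semidefinite. With $s_x=(p_x-q_x)/r_x$, we have $\langle\Delta,\Delta\rangle=\bs\mathbf C\bs^T$.

For $y\in\mathcal X$, define
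\[
W_{xy}=\begin{cases}(T_{xy}-r_y)_+,&s_y\ne0\text{ and }s_x/s_y\ge1,\\0,&\text{otherwise.}\end{cases}
\]
The row sums are at most $1$, and we send the remaining probability to one extra output. Since $\max_xT_{xy}\ge r_y$, the column maxima of $\bW$ sum to at most
\[
1+\sum_y\big(\max_xT_{xy}-r_y\big)\le e^l.
\]

Write $\bs=\bs_+-\bs_-$ for the decomposition into positive and negative parts. Positive semidefiniteness and then symmetry of $\mathbf C$ give
\begin{align*}
\langle\Delta,\Delta\rangle&\le2\bs_+\mathbf C\bs_+^T+2\bs_-\mathbf C\bs_-^T\\
&\le4\sum_{y\in\mathcal X}s_y\sum_xr_xW_{xy}s_x.
\end{align*}
The inner sum is $d_y=(\bp\bW-\bq\bW)_y$. For a nonzero column $y\in\mathcal X$, the ratio $d_y/(\br\bW)_y$ is an average of numbers $s_x$ with $s_x/s_y\ge1$. Thus $s_yd_y\le d_y^2/(\br\bW)_y$.

Finally, $t\log t-t+1\ge\frac{3(t-1)^2}{2(t+2)}$, because both sides vanish to first order at $t=1$ and their second derivatives satisfy $1/t\ge27/(t+2)^3$. It follows that $\sum_yd_y^2/(\br\bW)_y\le2D(\bp\bW\|\bq\bW)$, and so
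\begin{equation}\label{eq:quad}
\langle\Delta,\Delta\rangle\le8E_{\rm C}(l).
\end{equation}
Combining \eqref{eq:frenkel}--\eqref{eq:quad} gives $D(\rho_\bp\|\rho_\bq)\le(2+\frac{16}3)E_{\rm C}(l)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:m}]
For each $j$, take a mechanism $\bW_j$ that nearly attains \eqref{eq:EC} for $\bq_j$. Let $\bW$ draw $j$ uniformly and release $j$ together with the output of $\bW_j$. Then $L(\bW)\le l$ and $D(\bp\bW\|\bq_j\bW)\ge\frac1mD(\bp\bW_j\|\bq_j\bW_j)$. Accepting $H_1$ only when all $m$ Stein tests accept it attains $\min_jD(\bp\bW\|\bq_j\bW)$. On the other hand, $E_{\rm Q}(l)$ is at most the quantum exponent against each single $\bq_j$. The claim now follows from Theorem \ref{thm:bound}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strict}}\label{app:strict}
\begin{proof}
Let $s$ be uniform on $[-1,1]$ under $H_2$ and have density $(1+\theta s)/2$ under $H_1$, where $\theta\in(0,1)$. The entry $X$ records which of $M$ equal subintervals contains $s$. Let $\gamma=e^l-1\in(0,1]$. Expectations below are under $H_2$.

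Let $L(\bW)\le l$. For each nonzero column put $c_y=\max_xW_{xy}$, $u_y=W_{Xy}/c_y\in[0,1]$ and $a_y=\E u_y$. Among $[0,1]$-valued functions with mean $a_y$, the indicator of an end interval maximizes $|\E su_y|$. Hence $|\E su_y|\le a_y(1-a_y)$. As $\sum_yc_ya_y=1$, the $\chi^2$-divergence of the output distributions is at most
\[
\theta^2\sum_yc_ya_y(1-a_y)^2\le\frac{\theta^2}4\sum_yc_y(1-a_y)\le\frac{\gamma\theta^2}4.
\]
Every output likelihood ratio $t$ is at least $1-\theta$, so that $t\log t-t+1\le\frac{(t-1)^2}{2(1-\theta)}$. Therefore, for every $M$,
\begin{equation}\label{eq:cl}
E_{\rm C}(l)\le\frac{\gamma\theta^2}{8(1-\theta)}.
\end{equation}

Now let $\lambda=10^{-4}$ and map $s$ to the qubit state with Bloch vector $(s,0,\lambda)/\sqrt{s^2+\lambda^2}$. The mean Bloch vectors under $H_2$ and $H_1$ are $(0,0,b)$ and $(\theta\delta,0,b)$, where
\[
b=\lambda\sinh^{-1}(1/\lambda),\qquad\delta=\tfrac12\big(\sqrt{1+\lambda^2}-\lambda b\big).
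\]
Here $9\lambda<b<10\lambda$, and so $\delta\ge\frac12(1-b^2/9)$. The $H_2$ state is the diagonal part of the $H_1$ state. Their relative entropy is thus the difference of their entropies, namely
\begin{align*}
\int_b^{\sqrt{b^2+\theta^2\delta^2}}\tanh^{-1}z\,dz&\ge\frac{\theta^2\delta^2}2\Big(1+\frac{b^2}3\Big)\\
&\ge\frac{\theta^2}8\Big(1+\frac{b^2}{10}\Big).
\end{align*}
Fix $\theta$ so that $1/(1-\theta)<1+b^2/10$, and let $\rho_x$ be the state at the midpoint of the $x$th subinterval. By continuity, $D(\rho_\bp\|\rho_\bq)>\theta^2/(8(1-\theta))$ for large $M$. Since $\rho_x\le I$, the leakage is at most $\log2$. By Lemma \ref{lem:basic}, the $\gamma$-erased mechanism leaks at most $l$ and exceeds the bound \eqref{eq:cl}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rh}}\label{app:rh}
We use two standard facts about a function $u$ in the $d$th Hermite chaos of a standard Gaussian vector \cite{Janson}. First, $\E\,u(g)u(g')=c^d\|u\|_2^2$ when $g$ and $g'$ are jointly Gaussian and standard, with cross-covariance $cI$. Second, hypercontractivity gives $\|u\|_a\le(a-1)^{d/2}\|u\|_2$ for $a\ge2$.

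\begin{proof}
Let $h_t=\E[f(S)\mid g_1,\ldots,g_t]$, so that $h_0=\mu(f)$ and $h_k=\mu_V(f)$. Fix $t<k$ and condition on $g_1,\ldots,g_t$. Let $\bG$ be the matrix whose columns are the remaining $\nu=N-t\ge49k$ vectors, and regard $f$ as a function of $\bG$. Since $f$ depends only on a span,
\begin{equation}\label{eq:inv}
f(\bG\mathbf O)=f(\bG)\quad\text{for all orthogonal }\mathbf O\in\mathbb R^{\nu\times\nu}.
\end{equation}
Write $h=h_t$, $h_{t+1}=u(g_{t+1})$ and $Z=h_{t+1}/h$. Then $h\ge e^{-K}$, $Z\ge e^{-K}$ and $\E Z=1$.

\emph{Step 1: the entropy of one step.} The law with density $f/h$ has relative entropy at most $\log(1/h)$ with respect to the law of $\bG$. By \eqref{eq:inv}, each column has marginal density $u/h$. Relative entropy with respect to a product measure is superadditive, so
\begin{equation}\label{eq:ent}
\E[Z\log Z]\le\frac1\nu\log\frac1h.
\end{equation}

\emph{Step 2: large steps are rare.} Let $u=\sum_du_d$ and $f=\sum_df_d$ be the Hermite expansions; note that $u_0=h$. By \eqref{eq:inv}, $\E[f(\bG)u_d(\bG v)]=\|u_d\|_2^2$ for every unit vector $v\in\mathbb R^\nu$. Let $\bar u_d(\bG)$ be the average of $u_d(\bG v)$ over uniform $v$. It lies in the $d$th chaos of $\bG$, and
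\begin{equation}\label{eq:avg}
\E[f\bar u_d]=\|u_d\|_2^2,\qquad\|\bar u_d\|_2^2=\kappa_d\|u_d\|_2^2,
\end{equation}
where $\kappa_d=\E(v^Tv')^d$ for independent uniform unit vectors $v,v'$. For odd $d$ we have $\kappa_d=0$, and hence $u_d=0$. For even $d\ge2$, the moments are decreasing and
\[
\kappa_d=\frac{1\cdot3\cdots(d-1)}{\nu(\nu+2)\cdots(\nu+d-2)}\le\Big(\frac d\nu\Big)^{d/2}.
\]

Consider first the degrees $2\le d<2K$. Since $f\le1$ and $h\ge e^{-K}$, we have $\|f\|_{1+1/K}\le h^{K/(K+1)}\le eh$. By \eqref{eq:avg}, H\"older's inequality and hypercontractivity,
\[
\|u_d\|_2^2\le eh\,\|\bar u_d\|_{K+1}\le eh\,K^{d/2}\sqrt{\kappa_d}\,\|u_d\|_2.
\]
Using hypercontractivity again, together with $\nu\ge49K^6$,
\begin{align*}
\|u_d\|_{2K}&\le eh\,(2K^2)^{d/2}(2K/\nu)^{d/4}\\
&=eh\,(8K^5/\nu)^{d/4}\le eh\,(4K)^{-d/4}.
\end{align*}
Summing over even $d$ gives $\|\sum_{0<d<2K}u_d\|_{2K}\le eh/\sqrt K$. By Markov's inequality, this sum has absolute value at least $h/4$ with probability at most $(16e^2/K)^K$.

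For the degrees $d\ge2K$, \eqref{eq:avg} and the Cauchy--Schwarz inequality give $\|u_d\|_2^2\le\kappa_d\|f_d\|_2^2$. Hence
\[
\Big\|\sum_{d\ge2K}u_d\Big\|_2^2\le\kappa_{2K}\le K^{-K}.
\]
This sum has absolute value at least $h/4$ with probability at most $16e^{2K}K^{-K}$. Together, the two estimates show that
\begin{equation}\label{eq:jump}
\Pr\{Z<1/2\}\le2(16e^2/K)^K.
\end{equation}

\emph{Step 3: negative moments.} For $\alpha\in[1,2]$ and $z\ge e^{-K}$,
\begin{align*}
z^{-\alpha}-1+\alpha(z-1)\le{}&48(z\log z-z+1)\\
&+e^{2K}\mathbf 1\{z<1/2\}.
\end{align*}
For $z<1/2$ this is immediate. For $z\ge1/2$, both sides vanish to first order at $z=1$, and their second derivatives satisfy $\alpha(\alpha+1)z^{-\alpha-2}\le48/z$. Put $\zeta=2(16e^4/K)^K$. Taking expectations and using \eqref{eq:ent}, \eqref{eq:jump} and $48/\nu\le1/k$,
\[
\E Z^{-\alpha}\le1+\frac1k\log\frac1h+\zeta\le e^\zeta h^{-1/k}.
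\]
Choose $\alpha=2-(t+1)/k$, multiply by $h^{-\alpha}$ and remove the conditioning. This gives
\[
\E\,h_{t+1}^{-2+(t+1)/k}\le e^\zeta\,\E\,h_t^{-2+t/k}.
\]
After $k$ steps, $\E\,h_k^{-1}\le e^{k\zeta}h_0^{-2}$. Finally, $k\zeta=2K^6(16e^4/K)^K\le e^{-K}$ for all large $K$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:single}}\label{app:single}
\begin{proof}
Discard the zero columns of $\bW$. Jensen's inequality gives $\Lambda(\bW)\le L(\bW)$. Let $c_y=\max_xW_{xy}$ and $a_y=(\bp\bW)_y/c_y$, and define
\[
f_y(S)=(1-\epsilon)W_{xy}/c_y+\epsilon a_y\qquad\text{for }S\in\mathcal C_x.
\]
Then $\epsilon a_y\le f_y\le1$, $\mu(f_y)=a_y$ and $\mu_V(f_y)=(\bq_V\bW)_y/c_y$. We claim that
\begin{equation}\label{eq:col}
\E_V\log\frac{a_y}{\mu_V(f_y)}\le\log\frac1{a_y}+e^{-K}.
\end{equation}
If $a_y\ge\epsilon$, then $f_y\ge e^{-K}$, and \eqref{eq:col} follows from Lemma \ref{lem:rh} and Jensen's inequality. If $a_y<\epsilon$, then $a_y/\mu_V(f_y)\le1/\epsilon<1/a_y$ for every $V$.

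Multiplying \eqref{eq:col} by $(\bp\bW)_y$ and summing gives
\[
\E_VD(\bp\bW\|\bq_V\bW)\le\Lambda(\bW)+e^{-K}.
\]
When the vector of $V$ lies in the $j$th cube, $\bq_j\ge\exp(-e^{-K})\,\bq_V$ entrywise. In that case $D(\bp\bW\|\bq_j\bW)\le D(\bp\bW\|\bq_V\bW)+e^{-K}$. Averaging over $V$ proves \eqref{eq:single}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}
\begin{proof}
We use the construction of Section \ref{sec:construction}.

\emph{Part 1.} Since $\bq_j\ge\epsilon\bp$, we have $D(\bp\|\bq_j)\le K/2$, and Stein's lemma applies.

\emph{Part 2.} The states \eqref{eq:rho} satisfy $\rho_x\le I/N$, so they leak at most $\log2$. By rotation invariance $\rho_\bp=I/(2N)$, and hence $\Tr\Pi_{V_j}\rho_\bp=1/100$. If $\mu_{V_j}(\mathcal C_x)>0$, then $\mathcal C_x$ contains some $S_0\supset V_j$. For every $S\in\mathcal C_x$ we then have
\[
\Tr\Pi_{V_j}(I-\Pi_S)=\Tr\Pi_{V_j}(\Pi_{S_0}-\Pi_S)\le k\epsilon/2,
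\]
so that $\Tr\Pi_{V_j}\rho_x\le\epsilon/100$. By \eqref{eq:pq}, $\Tr\Pi_{V_j}\rho_{\bq_j}\le2\epsilon/100$.

Use the $\gamma$-erased mechanism with $\gamma=\min\{e^l-1,1\}$, and let $a=\gamma/100$. The projection $\Pi_{V_j}\oplus0$ has probability $a$ under $\bp$ and at most $2\epsilon a$ under $\bq_j$. Let $B_j$ be the projection on $n$ systems for the event that this outcome occurs at least $na-n^{2/3}$ times. Let $B$ project onto the intersection of the ranges of $B_1,\ldots,B_m$. The analyst measures $\{B,I-B\}$ and accepts $H_1$ on outcome $B$.

The released state under $H_1$ is
\[
\tau=\Big(\frac{\gamma I}{2N}\oplus(1-\gamma)\Big)^{\otimes n},
\]
and it commutes with every $B_j$. Within each eigenspace of $\tau$, the codimension of an intersection is at most the sum of the codimensions. Therefore
\[
\beta_1^{(n)}=\Tr\tau(I-B)\le\sum_j\Tr\tau(I-B_j),
\]
which tends to $0$ by Chebyshev's inequality. Since $B\le B_j$, the type-II error under $\bq_j$ is at most the probability that a binomial variable with parameters $n$ and $2\epsilon a$ reaches $na-n^{2/3}$. By the Chernoff bound, the exponent is at least
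\[
a\log\frac1{2e\epsilon}=a\Big(\frac K2-1-\log2\Big)\ge\frac{\gamma K}{300}
\]
for large $K$.

\emph{Part 3.} Consider a local protocol \eqref{eq:local}. Let $P$ and $Q_j$ be the laws of its transcript under $\bp$ and $\bq_j$. Let $\bW^{(i)}$ be the channel from $X_i$ to $Y$ when the other entries are i.i.d.\ with distribution $\bp$. Then $\bp\bW^{(i)}=P$, and whenever $P(y)>0$,
\[
\frac{P(y)}{Q_j(y)}=\prod_i\frac{\sum_xp_xw_i(y,x)}{\sum_xq_{j,x}w_i(y,x)}=\prod_i\frac{(\bp\bW^{(i)})_y}{(\bq_j\bW^{(i)})_y}.
\]
Thus $D(P\|Q_j)=\sum_iD(\bp\bW^{(i)}\|\bq_j\bW^{(i)})$. Applying data processing to the test and averaging over $j$, we obtain
\begin{align}
&\big(1-\beta_1^{(n)}\big)\log\frac1{\beta_2^{(n)}}-\log2\nonumber\\
&\qquad\le\sum_{i=1}^n\sum_j\pi_jD(\bp\bW^{(i)}\|\bq_j\bW^{(i)}).\label{eq:conv}
\end{align}
If the protocol leaks at most $l$, then $L(\bW^{(i)})\le l$, because the sum of the column maxima is convex in the channel. By Lemma \ref{lem:single}, the right side of \eqref{eq:conv} is at most $n(l+2e^{-K})$. Dividing by $n$ and letting $n\to\infty$ proves part 3.

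\emph{Part 4.} Fix $i$ and write $\bW=\bW^{(i)}$. Let $\phi(x,y)=W_{xy}/(\bp\bW)_y$, and let $\bW'$ release $Y$ together with the integer
\[
J=\max\big\{0,\lceil\log\phi(X_i,Y)\rceil\big\}.
\]
The entries of column $(y,z)$ of $\bW'$ are at most $e^z(\bp\bW)_y$. Hence, under $H_1$,
\[
\Lambda(\bW')\le\E J+H(J\mid Y).
\]
Since $-\phi\log\phi\le1/e$, we have $\E J\le I(X_i;Y)+1+1/e$. Comparison with a geometric distribution gives $H(J)\le\E J+\log\frac e{e-1}$. Thus $\Lambda(\bW')\le2l+3.2$. By data processing and Lemma \ref{lem:single} applied to $\bW'$, each inner sum in \eqref{eq:conv} is at most $2l+4$, and part 4 follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{IWK} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 3, 2020.
\bibitem{LSCT} J. Liao, L. Sankar, F. P. Calmon, and V. Y. F. Tan, ``Hypothesis testing under maximal leakage privacy constraints,'' in \emph{Proc. IEEE ISIT}, 2017; arXiv:1701.07099.
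\bibitem{WWS} B. Wu, A. B. Wagner, and G. E. Suh, ``A case for maximal leakage as a side channel leakage metric,'' arXiv:2004.08035, 2020.
\bibitem{SCOS} S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, ``Optimal maximal leakage-distortion tradeoff,'' arXiv:2105.01033, 2021.
\bibitem{Farokhi} F. Farokhi, ``Maximal information leakage from quantum encoding of classical data,'' \emph{Phys. Rev. A}, vol. 109, 2024.
\bibitem{YH} Y. Yoshida and M. Hayashi, ``Classical mechanism is optimal in classical-quantum differentially private mechanisms,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{NPLB} S.-H. Nam, H.-Y. Park, S.-H. Lee, and J. Bae, ``Quantum advantage in locally differentially private hypothesis testing,'' arXiv:2501.10152, 2025.
\bibitem{FW} P. E. Frenkel and M. Weiner, ``Classical information storage in an $n$-level quantum system,'' \emph{Commun. Math. Phys.}, vol. 340, 2015.
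\bibitem{Raz} R. Raz, ``Exponential separation of quantum and classical communication complexity,'' in \emph{Proc. ACM STOC}, 1999.
\bibitem{KR} B. Klartag and O. Regev, ``Quantum one-way communication can be exponentially stronger than classical communication,'' in \emph{Proc. ACM STOC}, 2011.
\bibitem{PJO} C. Perry, R. Jain, and J. Oppenheim, ``Communication tasks with infinite quantum-classical separation,'' \emph{Phys. Rev. Lett.}, vol. 115, 2015.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{HP} F. Hiai and D. Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability,'' \emph{Commun. Math. Phys.}, vol. 143, 1991.
\bibitem{ON} T. Ogawa and H. Nagaoka, ``Strong converse and Stein's lemma in quantum hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 7, 2000.
\bibitem{Frenkel} P. E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol. 7, p. 1102, 2023.
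\bibitem{HT} C. Hirche and M. Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations,'' \emph{Commun. Math. Phys.}, vol. 405, 2024.
\bibitem{BT} S. Beigi and M. Tomamichel, ``Lower bounds on error exponents via a new quantum decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\bibitem{Borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.
\bibitem{EWW} R. Eldan, A. Wigderson, and P. Wu, ``An optimal `it ain't over till it's over' theorem,'' in \emph{Proc. ACM STOC}, 2023.
\bibitem{BFT} M. Berta, O. Fawzi, and M. Tomamichel, ``On variational expressions for quantum relative entropies,'' \emph{Lett. Math. Phys.}, vol. 107, 2017.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\end{thebibliography}
\end{document}
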